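\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\begin{center}
{\LARGE\bf Quotient characteristic functions with one-sided zeros:\\[4pt]
closure, least variance and limit laws}
\end{center}
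\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\hrule
\bigskip

\noindent{\bf Abstract.}
We study the laws on $[0,\infty)$ with characteristic function $h(it)/g(it)$, where $g$ and $h$ are polynomials with only positive zeros, without any ordering condition on those zeros. Their weak limits are exactly the laws on $[0,\infty)$ whose Laplace transform does not vanish in the open right half-plane. With degree at most $n$ and mean one, their least variance is of exact order $n^{-4/3}$. The order is the same if $g$ and $h$ may have complex zeros with non-negative real part. For this larger class we find all the limit laws of $n^{2/3}(X_n-1)$: they are those whose Laplace transform $M$ is finite and zero-free in the open right half-plane and satisfies $\log M(x)\sim\kappa x^3$ as $x\to\infty$, with $1/6\le\kappa<\infty$. Positive zeros suffice when $\kappa\ge8/3$. We also prove that the best precision of a nearest-neighbour quantum clock with $n$ sites, started at one end and absorbed at the other, is of exact order $n^{4/3}$.

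\bigskip
\noindent\hrule

\section{Introduction}

Let $g$ and $h$ be entire functions with only positive zeros and $g(0)=h(0)=1$. The quotient $\varphi(t)=h(it)/g(it)$ can be a characteristic function for very different reasons, as two rational examples show. The first is
\[
\varphi_1(t)=\prod_{j=1}^n\frac{1-it/b_j}{1-it/a_j},\qquad 0<a_j<b_j\le\infty .
\]
Each factor corresponds to a mixture of an exponential law and an atom at zero. Ferreiro-Castilla and Utzet \cite[Proposition 2.1]{FU} pass to infinite products of this kind, and obtain a family that includes hitting times of Bessel processes. The law of $\varphi_1$ is infinitely divisible, and if its mean is $m$, then its variance is $\sum(a_j^{-2}-b_j^{-2})\ge\sum(a_j^{-1}-b_j^{-1})^2\ge m^2/n$.

The second example is
\begin{equation}\label{phi2}
\varphi_2(t)=\Big(1-\frac{it}{\eps+1/2}\Big)^{k}\Big(1-\frac{it}{\eps}\Big)^{-1}\Big(1-\frac{it}{\eps+1}\Big)^{-4k-5},
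\end{equation}
of degree $n=4k+6$. All the zeros of the denominator but one now lie beyond those of the numerator. We will see that $\varphi_2$ is nevertheless a characteristic function. For a suitable $\eps$ its variance is only about $12\,m^2n^{-4/3}$.

So the ordering $a_j<b_j$ leaves out quotients with new behaviour. Our purpose is to find which laws the whole family can approximate, how concentrated its members can be, and what shapes the most concentrated ones take. We work with the Laplace transform $M(s)=\E[e^{-sX}]=h(-s)/g(-s)$ on $\HH=\{\re s>0\}$. Denote by $\cS_n$ the set of laws on $[0,\infty)$ with
\[
M(s)=\frac{\prod_{j=1}^{l}(1+s/b_j)}{\prod_{j=1}^{k}(1+s/a_j)},\qquad l\le k\le n,\quad \re a_j>0,\quad \re b_j\ge0,\quad b_j\neq 0,
\]
and by $\cQ_n\subset\cS_n$ the set of those for which all the $a_j$ and $b_j$ are real. Thus $\cS_n$ consists of the laws with a rational transform of degree at most $n$ that has no zeros in $\HH$; in filter theory such transforms are called minimum phase. We write $X\in\cS_n$ when the law of $X$ is in $\cS_n$, and likewise for other classes.

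We first prove that a law on $[0,\infty)$ is a weak limit of laws in $\bigcup_n\cQ_n$ if and only if its transform has no zeros in $\HH$ (Theorem \ref{closure}). Next, let $v(\mathcal C)$ be the infimum of the variances of the laws of mean one in a class $\mathcal C$. Theorem \ref{variance} states that
\[
\tfrac1{162}\,n^{-4/3}\le v(\cS_n)\le v(\cQ_n)\le(12+o(1))\,n^{-4/3}.
\]
The main result, Theorem \ref{main}, describes what happens at this scale. A law on $\R$ is a weak limit of $n^{2/3}(X_n-1)$, with $X_n\in\cS_n$, if and only if its transform $M$ is finite and zero-free on $\HH$ and
\[
\kappa=\lim_{x\to\infty}\frac{\log M(x)}{x^3}\quad\text{exists and belongs to }[1/6,\infty).
\]
When $\kappa\ge8/3$ we can take $X_n\in\cQ_n$, so the two classes have the same limit laws up to a change of scale. None of these limits is Gaussian. It also follows that $n^{4/3}v(\cS_n)$ converges. We identify its limit only through a variational problem, and we do not decide which laws with $1/6\le\kappa<8/3$ are limits from $\cQ_n$.

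Conditions for a rational function to be a characteristic function go back to Lukacs and Sz\'asz \cite{LS} and Zemanian \cite{Ze}; for real zeros and poles see Sumita and Masuda \cite{SM} and Ball \cite{Ba}. Aldous and Shepp \cite{AS} proved that, at mean one, the least variance of an absorption time of a Markov chain with $n$ transient states is $1/n$. Battagliola and Peralta \cite{BP} recently solved the problem for $n$ real poles and an arbitrary numerator, where the answer is asymptotic to $\pi^2/n^2$. Our results show that an intermediate exponent is imposed by the numerator: however the poles are placed, variance $o(n^{-4/3})$ requires zeros in $\HH$. The closest analytic result is due to Kamynin \cite{Ka}, who proved that a characteristic function that is analytic, zero-free and of finite order in the upper half-plane has order at most $3$. Variance bounds from a different kind of zero-free region, for integer-valued variables, are given by Michelen and Sahasrabudhe \cite{MS}.

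We end with some examples. In the last one the quotient $1/g$ is the transform of an amplitude, whose squared modulus is the density of the tick time of the clock of Meier \emph{et al.} \cite{Me}. They predicted, from numerical optimization and a wave-packet approximation, that the best precision with $n$ sites grows like $n^{4/3}$. Theorem \ref{clock} proves this for the clock without backward ticks, with an upper bound valid for all nearest-neighbour couplings.

\section{Construction of characteristic functions}

From now on, the \emph{transform} of a law $\mu$ on $\R$ is $M(s)=\int e^{-st}\mu(dt)$, and we write $s=x+iy$. If $M(\delta)<\infty$, the \emph{tilted law} $\mu^{(\delta)}$ is the one with transform $M(s+\delta)/M(\delta)$. A \emph{real quotient} is a rational function that is positive on $[0,\infty)$ and whose finite zeros and poles are all real and negative. The letters $c$ and $C$ denote positive constants that may change from line to line.

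\subsection{An explicit family}

The positivity in the next proof comes from a monotone function in the style of Sonin's (see Szeg\H{o} \cite[Section 7.31]{Sz}).

\begin{proposition}\label{explicit}
For every integer $k\ge1$ and every $\eps>0$, the function \eqref{phi2} is the characteristic function of a law in $\cQ_{4k+6}$. For $\eps=(4k)^{-1/3}$, its mean is at least $2k$ and its variance is at most $3(4k)^{2/3}+5$.
\end{proposition}

\begin{proof}
Let $w$ be the function on $[0,\infty)$ with Laplace transform $\hat w(s)=(1+2s)^k(1+s)^{-4k-5}$. It is $e^{-t}$ times a polynomial whose lowest term is a positive multiple of $t^{3k+4}$. Put $W(t)=\int_0^tw$. The transform of $e^{-\eps t}W(t)$ is $\hat w(s+\eps)/(s+\eps)$, so the first claim follows if $W\ge0$.

Inverting the identity $-(1+3s+2s^2)\hat w'=\big(2k+5+(6k+10)s\big)\hat w$ gives
\[
w''+q\,(3w'+w)=0,\qquad q(t)=\frac{t-T}{2t},\qquad T=2k+2 .
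\]
Near zero $w$ and $w'$ are positive, and the equation gives $w''\ge0$ as long as they remain so and $t\le T$. Hence $w>0$, $w'>0$ and $w''\ge0$ on $(0,T]$. In particular $w(T)^2/2=\int_0^Tww'\le w'(T)W(T)$.

For $t>T$ define
\[
N=\sqrt{w'^2+qw^2},\qquad H=W+3w+\frac{w'-N}{q}.
\]
By uniqueness for the differential equation, $N>0$. From $NN'=-3qw'^2+q'w^2/2$ and $qw^2=N^2-w'^2$ we obtain
\[
H'=\frac{3w'^2}{N}+\frac{q'\,(N-w')^2}{2q^2N}\ge0 .
\]
The limit $H(T+)$ is the value at $T$ of $W+3w-w^2/(2w')$, which is positive. So $H>0$ on $(T,\infty)$. If $W$ took a negative value, there would be a point $t>T$ with $W(t)<0$ and $w(t)\le0$. At that point $H\le W<0$, a contradiction.

Finally, the mean and the variance are
\begin{align*}
\frac1\eps+\frac{4k+5}{1+\eps}-\frac{2k}{1+2\eps}&\ge 2k+\frac1\eps-4k\eps^2,\\
\frac1{\eps^2}+\frac{4k+5}{(1+\eps)^2}-\frac{4k}{(1+2\eps)^2}&\le\frac1{\eps^2}+8k\eps+5,
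\end{align*}
and we substitute $\eps=(4k)^{-1/3}$.
\end{proof}

\subsection{The closure of the family}

\begin{lemma}\label{approx}
If $p$ is a real polynomial, then $e^{p(\zeta)}$ is a limit, uniformly on bounded sets, of finite products $c\prod_i(1-\alpha_i\zeta)^{e_i}$ with $c>0$, $e_i\in\mathbb Z$, $\alpha_i\ge0$ and $\max_i\alpha_i\to0$.
\end{lemma}

\begin{proof}
It is enough to treat $p(\zeta)=\beta\zeta^j$ with $j\ge1$. As $\eta\downarrow0$,
\[
\sum_{l=0}^j(-1)^{j-l}\binom jl\log(1-l\eta\zeta)=-(j-1)!\,\eta^j\zeta^j+O(\eta^{j+1})
\]
uniformly on bounded sets. Multiply by an integer nearest to $-\beta/((j-1)!\,\eta^j)$ and exponentiate.
\end{proof}

If $\zeta=N/(N+s)$ with $N>0$, then $1-\alpha\zeta=(s+N(1-\alpha))/(s+N)$. So these products become real quotients in $s$ as soon as all $\alpha_i<1$.

\begin{theorem}\label{closure}
A probability law on $[0,\infty)$ is a weak limit of laws in $\bigcup_n\cQ_n$ if and only if its transform has no zeros in $\HH$.
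\end{theorem}

\begin{proof}
Weak convergence on $[0,\infty)$ implies locally uniform convergence of the transforms on $\HH$. Necessity follows from Hurwitz's theorem.

Conversely, let $X$ have a zero-free transform $M$. Since $\mu^{(\delta)}\to\mu$ as $\delta\downarrow0$, we may assume that $M$ is finite and zero-free on $\{\re s>-\delta\}$. For $N>0$ put
\[
P(\zeta)=M(N(1-\zeta))=\sum_{l\ge0}p_l\zeta^l,\qquad p_l=\E\big[e^{-NX}(NX)^l/l!\big]\ge0 .
\]
We have $p_0>0$, and $P$ has no zeros in $|\zeta|<1+\delta/N$. Fix $1<r<r'<1+\delta/N$. Lemma \ref{approx}, applied to the Taylor polynomials of $\log P$, gives products $R_j(\zeta)=\sum_l c_{j,l}\zeta^l$ that converge to $P$ uniformly on $|\zeta|\le r'$. By Cauchy's estimates, $\eta_j:=\sum_l|c_{j,l}-p_l|r^l\to0$. Set $\eps_j=2\eta_j/p_0$ and
\[
\widetilde R_j(\zeta)=R_j(\zeta)\Big(1+\frac{\eps_j}{1-\zeta/r}\Big)
=(1+\eps_j)R_j(\zeta)\,\frac{1-\zeta/(r+r\eps_j)}{1-\zeta/r}.
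\]
Once $\eta_j\le p_0/2$, the $l$-th coefficient of $\widetilde R_j$, multiplied by $r^l$, is
\[
c_{j,l}r^l+\eps_j\sum_{i\le l}c_{j,i}r^i\ge-\eta_j+\eps_j(p_0-\eta_j)\ge0 .
\]
Thus for large $j$ the real quotient $\widetilde R_j(N/(N+s))/\widetilde R_j(1)$ is the transform of a mixture of gamma laws and an atom at zero. As $j\to\infty$ it converges on $[0,\infty)$ to $M(Ns/(N+s))$, which converges to $M(s)$ as $N\to\infty$. The continuity theorem for Laplace transforms completes the proof.
\end{proof}

\begin{remark}
If a law on $[0,\infty)$ has characteristic function $h(it)/g(it)$, with $g$ and $h$ entire and with only positive zeros, then $M(s)g(-s)=h(-s)$ on $\HH$, and $M$ has no zeros there. So Theorem \ref{closure} also gives the closure of this larger family.
\end{remark}

\section{Fundamental lemmas}

Let $\cA$ be the class of probability laws on $\R$ whose transform $M$ is finite and zero-free on $\HH$ and satisfies $\log M(x)=O(x^3)$ as $x\to\infty$. It contains every $\cS_n$, and it is stable under translations, positive dilations and convolution. We denote by $F$ the branch of $\log M$ that is real on $(0,\infty)$.

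The first four lemmas restrict the possible limits, and the last two are used to construct them. We begin with a representation that makes the cubic growth in Kamynin's theorem \cite{Ka} explicit.

\begin{lemma}\label{repr}
For each $\mu\in\cA$ there are $\gamma\in\R$ and a finite positive measure $\rho$ on $[0,\infty]$ such that
\begin{equation}\label{rep}
F(s)=\gamma s+\int_{[0,\infty]}K(s,u)\,\rho(du),\qquad K(s,u)=s(s^2-1)\,\frac{1+u^2}{s^2+u^2},
\end{equation}
where $K(s,\infty)=s(s^2-1)$. In particular $\kappa(\mu):=\lim_{x\to\infty}F(x)/x^3$ exists and equals $\rho(\{\infty\})$.
\end{lemma}

\begin{proof}
The function $P(z)=F(\sqrt z)/\sqrt z$ is holomorphic off $(-\infty,0]$ and real on $(0,\infty)$. It suffices to prove that $\im P\ge0$ in the upper half-plane. Indeed, Nevanlinna's representation then reads
\begin{equation}\label{nev}
P(z)=P(1)+\kappa(z-1)+\int_{[0,\infty)}\Big(\frac1{1+t}-\frac1{z+t}\Big)\tau(dt),
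\end{equation}
with $\kappa\ge0$, $\tau\ge0$ and $\int(1+t)^{-2}\tau(dt)<\infty$, and this is \eqref{rep} with $t=u^2$. The last assertion follows by dominated convergence.

The inequality $\im P\ge0$ passes to limits, so we may replace $\mu$ by $\mu^{(\delta)}$. Then $F$ is holomorphic on $\{\re s>-\delta\}$, $F(0)=0$, and $\re F(s)\le F(x)\le C(1+|s|)^3$ there. For $s\in\overline\HH$ let $R=(1+|s|^2)/\delta$, so that $|s-R|\le R+\delta/2$. The Borel--Carath\'eodory inequality in the disc of centre $R$ and radius $R+\delta$ shows that $F$ has polynomial growth on $\overline\HH$.

Hence $P$ has polynomial growth and is continuous up to each side of the cut. Moreover,
\[
\tau(t):=\frac1\pi\im P(-t+i0)=-\frac{\log|M(i\sqrt t)|}{\pi\sqrt t}\ge0,\qquad t>0.
\]
For a large integer $N$, Cauchy's formula gives
\begin{equation}\label{cauchy}
P^{(N)}(z)=(-1)^{N+1}N!\int_0^\infty\frac{\tau(t)\,dt}{(z+t)^{N+1}},\qquad z>0 .
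\end{equation}
Suppose that \eqref{cauchy} holds for some $N\ge2$. Then $P^{(N-1)}$ is monotone, so it has a limit $\ell\in[-\infty,\infty]$ at $+\infty$, and $P(z)/z^{N-1}\to\ell/(N-1)!$. But $P(z)=O(z)$ at $+\infty$. If $N\ge3$, then $\ell=0$, and integration over $(z,\infty)$ gives \eqref{cauchy} for $N-1$. If $N=2$, then $\ell$ is finite, and $\ell\ge0$ because $F$ is convex. We arrive at $P'(z)=\ell+\int_0^\infty(z+t)^{-2}\tau(t)\,dt$. This yields \eqref{nev} on $(0,\infty)$, and off the cut by analytic continuation. So $\im P\ge0$ in the upper half-plane.
\end{proof}

\begin{lemma}\label{cubic}
If $Y\in\cA$ has mean zero and variance $\sigma^2<\infty$, then $F(x)\le\frac14\max(1,8\sigma x)^3$ for all $x>0$.
\end{lemma}

\begin{proof}
By \eqref{nev}, $P$ is concave on $(0,\infty)$, and $P(0+)=-\E Y=0$. So $F(x)/x^3=P(x^2)/x^2$ is non-increasing. We may assume $\sigma>0$. Then $F$ increases from $0$ to $\infty$, and we choose $x_0$ with $F(x_0)=1/4$. The variable $Z=e^{-x_0Y}/M(x_0)$ has mean one and variance $e^{F(2x_0)-2F(x_0)}-1\le e^{3/2}-1<4$. By convexity and the Cauchy--Schwarz inequality,
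\[
\tfrac14\le x_0F'(x_0)=-x_0\,\E[Y(Z-1)]\le2\sigma x_0 .
\]
Therefore $F(x)\le\frac14\max(1,x/x_0)^3\le\frac14\max(1,8\sigma x)^3$.
\end{proof}

The next lemma is a one-sided analogue of the weak convergence theorem of Newman and Wu for Lee--Yang laws (see \cite[Section 3.1]{NW}).

\begin{lemma}\label{compact}
If $Y_n\in\cA$ converge in law to a real random variable $Y$, then $Y\in\cA$ and $F_n\to F$ locally uniformly on $\HH$.
\end{lemma}

\begin{proof}
By \eqref{rep},
\[
D_n(x):=F_n(2x)-2F_n(x)=6x^3\int_{[0,\infty]}\frac{(1+u^2)^2}{(x^2+u^2)(4x^2+u^2)}\,\rho_n(du).
\]
So $D_n(x)/x^3$ is non-increasing, and the mass of $\rho_n$ is at most $D_n(1)$.

Suppose that $D_n(1)\to\infty$ along a subsequence. As $D_n(0+)=0$, there is $x_n\in(0,1)$ with $D_n(x_n)=1$, and $x_n^3\le1/D_n(1)\to0$. The variables $Z_n=e^{-x_nY_n}/M_n(x_n)$ satisfy
\[
\Var Z_n=e-1,\qquad \E Z_n^4=e^{D_n(2x_n)+2D_n(x_n)}\le e^{10}.
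\]
By tightness $e^{-x_nY_n}\to1$ in probability, whence $\liminf M_n(x_n)\ge1$. A subsequence of $Z_n$ then converges in probability to a constant. By the bound on the fourth moments it converges in $L^2$, which contradicts $\Var Z_n=e-1$.

Thus $D_n(1)\le C$. The Paley--Zygmund inequality gives $\mathbb P(e^{-Y_n}\ge M_n(1)/2)\ge e^{-C}/4$. By tightness, $\gamma_n=\log M_n(1)$ is bounded above, and it is bounded below by Fatou's lemma. Every subsequence therefore has a further one along which $\gamma_n$ converges and $\rho_n$ converges weakly on $[0,\infty]$. Along it, $F_n$ converges locally uniformly to a function of the form \eqref{rep}. Since $M_n(2x)$ is bounded, the variables $e^{-sY_n}$ are uniformly integrable, and the exponential of that function is the transform of $Y$.
\end{proof}

The degree enters through the following inequality, which is the source of the constant $1/6$.

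\begin{lemma}\label{sinh}
Let $X\in\cS_n$ have mean $m$, and put $\Phi=-F$. Then $x^{-1}\sinh(\Phi(x)/n)$ is non-increasing on $(0,\infty)$. In particular $\Phi(x)\le n\arsinh(mx/n)$.
\end{lemma}

\begin{proof}
In lowest terms, $M$ is a quotient of two real polynomials of degree at most $n$ without zeros in $\HH$. Let $x>0$ and $y\ge0$. A real zero contributes an angle in $[0,\pi/2]$ to the argument of such a polynomial at $s$. A pair of zeros $-\alpha\pm i\beta$ contributes
\[
\arctan\frac{y+\beta}{x+\alpha}+\arctan\frac{y-\beta}{x+\alpha}\in[0,\pi].
\]
Both arguments thus lie in $[0,n\pi/2]$, and by symmetry $|\im\Phi|\le n\pi/2$ on $\HH$. Also $\re\Phi\ge0$, because $X\ge0$. Hence $U=\re\sinh(\Phi/n)$ is a non-negative harmonic function on $\HH$. Harnack's inequality $|\partial_xU|\le U/x$ gives the monotonicity. The limit at $x=0$ is $m/n$.
\end{proof}

We turn to the construction of laws. The next lemma says that, for an approximating sequence of transforms, positivity need only be checked in the far left tail. One extra zero and one extra pole take care of the rest of the line.

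\begin{lemma}\label{positive}
Let $\mu$ be a law whose support is unbounded below and whose transform $M$ is finite on $\HH$. Let $M_j$ be holomorphic on $\HH$, real on $(0,\infty)$, and converge to $M$ locally uniformly. Assume that:
\begin{enumerate}[(i)]
\item for every compact $I\subset(0,\infty)$, $|M_j(x+iy)|\le C_I/(1+y^2)$ for all $x\in I$, $y\in\R$ and $j$;
\item there is $T$ such that, for all large $j$, the function
\[
f_j(t)=\frac1{2\pi}\int_\R e^{(x+iy)t}M_j(x+iy)\,dy
\]
is non-negative on $(-\infty,-T]$.
\end{enumerate}
Then for every $\delta>0$ there are $c_j>0$ and $\eps_j\ge0$ such that, for large $j$,
\[
c_j\,M_j(s+2\delta)\,\frac{s+\delta+\eps_j}{s+\delta}
\]
is the transform of a probability law. These laws converge to $\mu^{(2\delta)}$, together with all their moments.
\end{lemma}

\begin{proof}
By (i), $f_j$ is real, does not depend on $x>0$, and has transform $M_j$. The function $M$ obeys the same bound, so $\mu$ has a continuous density $f$. Dominated convergence gives $\sup_te^{-xt}|f_j(t)-f(t)|\to0$ for every $x>0$. Using $x=\delta/2$ for $t>0$ and $x=2\delta$ for $t\le0$, we see that $u_j=e^{-\delta t}f_j$ and $u=e^{-\delta t}f$ satisfy
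\[
\eta_j:=\|u_j-u\|_\infty+\|u_j-u\|_1\to0 .
\]
Let $p=\int_{-\infty}^{-T}u>0$ and $\eps_j=2\eta_j/p$, and put $U_j(t)=u_j(t)+\eps_j\int_{-\infty}^tu_j$. For large $j$ we have $U_j\ge0$ on $(-\infty,-T]$ by (ii), and $U_j\ge-\eta_j+\eps_j(p-\eta_j)\ge0$ on $(-T,\infty)$. The transform of $e^{-\delta t}U_j(t)$ is $M_j(s+2\delta)(1+\eps_j/(s+\delta))$ for $\re s>-\delta$. It converges to $M(s+2\delta)$ uniformly near $s=0$, and it remains to normalize.
\end{proof}

We will check (ii) by the saddle point method. If $M_j=e^{G}Q$ with $G$ real on $(0,\infty)$, then for all $x,\lambda>0$,
\begin{equation}\label{saddle}
2\pi\lambda\,e^{xG'(x)-G(x)}f_j(-G'(x))
=\int_\R\exp\Big\{G\Big(x+\frac{iv}\lambda\Big)-G(x)-\frac{iv}{\lambda}G'(x)\Big\}\,Q\Big(x+\frac{iv}\lambda\Big)\,dv .
\end{equation}
For the rational approximations, $G$ will be built from one of the functions
\[
\phi_{\cS}(z)=\arsinh z,\qquad \phi_{\cQ}(z)=\log(1+2z)-\tfrac14\log(1+4z).
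\]
Both satisfy $\phi'(+\infty)=0$ and $\phi(z)=z-\kappa_0z^3+O(z^4)$ at the origin, with $\kappa_0=1/6$ for $\phi_\cS$ and $\kappa_0=8/3$ for $\phi_\cQ$.

\begin{lemma}\label{profile}
For $\phi=\phi_\cS$ or $\phi_\cQ$, and all $x>0$ and $y\in\R$:
\begin{enumerate}[(a)]
\item $cx(1+x)^{-3}\le-\phi''(x)\le Cx(1+x)^{-3}$;
\item $|\phi'''(x+iy)|\le C(1+x)^{-3}$ if $|y|\le(1+x)/2$;
\item $\displaystyle\re\phi(x+iy)-\phi(x)\ge\frac{cx}{1+x}\log\Big(1+\frac{y^2}{(1+x)^2}\Big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
-\phi_\cS''(z)=\frac{z}{(1+z^2)^{3/2}},\qquad
-\phi_\cQ''(z)=\frac4{(1+2z)^2}-\frac4{(1+4z)^2}=\frac{16z(1+3z)}{(1+2z)^2(1+4z)^2}.
\]
This gives (a). It also gives (b), since $|x+iy\pm i|\ge(1+x)/4$ in the stated range.

For (c), let $\xi=\re\phi_\cS(x+iy)$. Then $\sinh^2\xi=x^2+y^2\tanh^2\xi$. So $\sinh\xi\ge x$, hence $\tanh^2\xi\ge x^2/(1+x^2)$, and hence $\sinh\xi\ge\lambda x$ with $\lambda^2=1+y^2/(1+x^2)$. It follows that
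\[
\xi-\phi_\cS(x)\ge\int_x^{\lambda x}\frac{du}{\sqrt{1+u^2}}\ge\frac{x}{\sqrt{1+x^2}}\log\lambda .
\]
For $\phi_\cQ$, put $A=4y^2/(1+2x)^2$ and $r=4(1+2x)^2/(1+4x)^2>1$. The left side of (c) is
\[
\frac12\log(1+A)-\frac18\log(1+rA)\ge\frac{4-r}8\log(1+A)=\frac{2x(1+3x)}{(1+4x)^2}\log(1+A).\qedhere
\]
\end{proof}

\section{Least variance and construction of limit laws}

\begin{theorem}\label{variance}
For every $n\ge1$, $v(\cQ_n)\ge v(\cS_n)\ge n^{-4/3}/162$. Moreover, $\limsup_n n^{4/3}v(\cQ_n)\le12$.
\end{theorem}

\begin{proof}
Let $X\in\cS_n$ have mean one and variance $\sigma^2$, and let $F$ correspond to $X-1$. Lemma \ref{sinh} gives $F(2n)\ge n(2-\arsinh2)>n/2$. This exceeds $1/4$, so Lemma \ref{cubic} yields $n/2\le\frac14(16\sigma n)^3$. Thus $\sigma^3\ge n^{-2}/2048$, and $2048^{2/3}<162$. For the upper bound, rescale the law of Proposition \ref{explicit} with $k=\lfloor(n-6)/4\rfloor$.
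\end{proof}

\begin{remark}
Infinitely divisible laws cannot reach this order. If a law in $\cQ_n$ is infinitely divisible, its L\'evy density is $\ell(t)/t$, where $\ell(t)=\sum e^{-a_jt}-\sum e^{-b_jt}\in[0,n]$. When the mean $\int\ell$ is one, the variance $\int t\ell(t)\,dt$ is at least $1/(2n)$.
\end{remark}

\begin{theorem}\label{main}
Let $\mu$ be a probability law on $\R$.
\begin{enumerate}[(a)]
\item If $X_n\in\cS_n$ and $n^{2/3}(X_n-1)$ converges in law to $\mu$ along some subsequence, then $\mu\in\cA$ and $\kappa(\mu)\ge1/6$.
\item If $\mu\in\cA$ and $\kappa(\mu)\ge1/6$, there are $X_n\in\cS_n$ such that $n^{2/3}(X_n-1)$ converges in law to $\mu$. If $\mu$ has finite variance, they can be chosen so that the second moments also converge.
\item If $\mu\in\cA$ and $\kappa(\mu)\ge8/3$, then the conclusion of (b) holds with $X_n\in\cQ_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
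For (a), let $F_n$ correspond to $n^{2/3}(X_n-1)$. By Lemma \ref{compact}, $\mu\in\cA$ and $F_n\to F$ along the subsequence. Apply Lemma \ref{sinh} to $n^{2/3}X_n$, for which $\Phi_n(x)=n^{2/3}x-F_n(x)$. For fixed $x>0$,
\[
\frac nx\sinh\frac{\Phi_n(x)}n-n^{2/3}
=-\frac{F_n(x)}x+\frac{\Phi_n(x)^3}{6n^2x}+O(n^{-2/3})\longrightarrow\frac{x^2}6-\frac{F(x)}x .
\]
The limit is non-increasing in $x$, so it is bounded above on $[1,\infty)$. Dividing by $x^2$ gives $\kappa(\mu)\ge1/6$.

We prove (b) and (c) together. Fix one of the two classes, with its $\phi$ and $\kappa_0$. Call a law \emph{attainable} if the conclusion of (b) holds for it with $X_n$ in that class. A translate of an attainable law is attainable: multiply $X_n$ by $1+\beta n^{-2/3}$. So is a dilation by $\lambda\ge1$: replace $X_n$ by $X_{n'}$ with $n'=\lfloor\lambda^{-3/2}n\rfloor$. Since that dilation multiplies $\kappa$ by $\lambda^3$, we may assume $\kappa(\mu)=\kappa_0$.

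By a diagonal argument, a weak limit of attainable laws is attainable, provided that the second moments converge when the limit has finite variance. In particular, $\mu\in\cA$ is attainable if $\mu^{(2\delta)}$ is attainable for every $\delta>0$. Note also that $\kappa(\mu)>0$ forces the support of $\mu$ to be unbounded below.

\medskip
\noindent\emph{Step 1. A law is attainable if its transform is
\begin{equation}\label{special}
M(s)=e^{\kappa_0(s+a)^3}B(s),\qquad a>0,
\end{equation}
with $B$ holomorphic and zero-free in a neighbourhood of $\overline\HH\cup\{\infty\}$ in the Riemann sphere.}

The map $\zeta=1/(1+s)$ sends $\overline\HH\cup\{\infty\}$ onto the disc $|\zeta-\frac12|\le\frac12$, where $\log B$ is a uniform limit of real polynomials in $\zeta$. By Lemma \ref{approx} there are real quotients $R_n\to B$ uniformly on $\overline\HH$. Repeating terms, we may assume that their degrees $d_n$ are $o(n)$.

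Let $n$ be a large multiple of $4$, put $z=n^{-1/3}(s+a)$, and define
\[
L_n(z)=\frac1{2\cosh(n\arsinh z)}\quad\text{in case (b)},\qquad
L_n(z)=\frac{(1+4z)^{n/4}}{(1+2z)^n}\quad\text{in case (c)}.
\]
The first denominator is a real polynomial of degree $n$ with purely imaginary zeros; up to a constant factor it is the Chebyshev polynomial $T_n(iz)$. Set
\[
M_n(s)=e^{nz}L_n(z)R_n(s)=e^{G_n(s)}Q_n(s),\qquad G_n(s)=n(z-\phi(z)).
\]
Here $Q_n=R_n/(1+e^{-2n\phi(z)})$ in case (b), and $Q_n=R_n$ in case (c). On $\overline\HH$ we have $n\re\phi(z)\ge n\phi(an^{-1/3})\to\infty$, so $Q_n\to B$ uniformly. Also $G_n(s)\to\kappa_0(s+a)^3$ locally uniformly. Hence $M_n\to M$, and we check the hypotheses of Lemma \ref{positive}.

For $x>0$ write
\[
\xi=n^{-1/3}(x+a),\qquad \omega=\frac{n\xi}{1+\xi},\qquad \ell=n^{1/3}(1+\xi),\qquad \lambda=\sqrt{G_n''(x)}.
\]
Then $\omega\to\infty$ as $n\to\infty$, uniformly in $x$. By Lemma \ref{profile}(a), $\lambda^2$ is comparable to $\omega/\ell^2=(x+a)/(1+\xi)^3$. Part (c) of that lemma and Bernoulli's inequality give, for large $n$,
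\begin{equation}\label{dom}
\big|e^{G_n(x+iy)-G_n(x)}\big|\le(1+y^2/\ell^2)^{-c\omega}\le(1+c'\lambda^2y^2)^{-1}.
\end{equation}
This proves (i). By part (b) of the lemma, for $|v|\le\lambda\ell/2$,
\[
\Big|G_n\Big(x+\frac{iv}\lambda\Big)-G_n(x)-\frac{iv}\lambda G_n'(x)+\frac{v^2}2\Big|
\le\frac{C|v|^3}{\lambda^3(1+\xi)^3}\le C|v|^3\Big(\frac1{x+a}+n^{-1/3}\Big)^{3/2}.
\]
Let $x$ and $n$ tend to infinity in any manner. Then $\lambda\ell\ge c\sqrt\omega\to\infty$, and $Q_n(x+iv/\lambda)\to B(\infty)>0$ uniformly in $v$. By \eqref{dom} and dominated convergence, the integral in \eqref{saddle} tends to $\sqrt{2\pi}\,B(\infty)$. So there are $S$ and $n_0$ such that $f_n(-G_n'(x))>0$ for all $x\ge S$ and $n\ge n_0$.

As $x$ runs over $[S,\infty)$, the point $-G_n'(x)$ covers $(-n^{2/3},-G_n'(S)]$, and $G_n'(S)$ is bounded in $n$. On $(-\infty,-n^{2/3}]$ we have $f_n=0$, because $e^{-n^{2/3}s}M_n(s)$ is rational, is $O(|s|^{-2})$ at infinity, and has no poles in $\overline\HH$. This proves (ii).

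Lemma \ref{positive} now gives variables $Y_n$ converging to $\mu^{(2\delta)}$ with all moments. The transform of $1+n^{-2/3}Y_n$ is rational of degree at most $n+d_n+1$. Its zeros and poles lie in the open left half-plane, and in case (c) they are real. It is bounded on $(0,\infty)$, so the variable is non-negative. For a large integer $N$, take the largest multiple $n$ of $4$ with $n+d_n+1\le N$, and put $X_N=1+n^{-2/3}Y_n$. Since $n/N\to1$, the law $\mu^{(2\delta)}$ is attainable, and hence so is $\mu$.

\medskip
\noindent\emph{Step 2. The general case.}

Truncate the measure in \eqref{rep}, and put
\[
G_j(s)=\kappa_0s^3+H_j(s),\qquad H_j(s)=(\gamma-\kappa_0)s+\int_{[0,j]}K(s,u)\,\rho(du).
\]
Then $M_j=e^{G_j}\to M$ locally uniformly. All the estimates below are uniform in $j$.

In the sector $|\arg s|\le\pi/3$ we have $|s^2+u^2|\ge(|s|^2+u^2)/2$. By dominated convergence, $H_j(s)=o(|s|^3)$ there as $s\to\infty$. Cauchy's estimates then give $H_j'(x)=o(x^2)$ and, for $|y|\le x$, $H_j''(x+iy)=o(x)$. To bound $H_j$ on the whole of $\HH$, observe that
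\[
K(s,u)=(1+u^2)s-\frac{(1+u^2)^2s}{s^2+u^2},\qquad
\re\frac s{s^2+u^2}=\frac{x(|s|^2+u^2)}{|s^2+u^2|^2}\ge\frac x{|s|^2+u^2}.
\]
Consequently
\begin{equation}\label{ridge}
\re H_j(s)\le\frac x{|s|}H_j(|s|)=x\cdot o(|s|^2),\qquad s\to\infty\text{ in }\HH .
\end{equation}
Since $\re s^3=x^3-3xy^2$, this gives hypothesis (i) of Lemma \ref{positive}.

Now let $x\to\infty$. For $|y|\le x$, Taylor's formula gives
\[
G_j(x+iy)-G_j(x)-iyG_j'(x)=-3\kappa_0xy^2-i\kappa_0y^3+o(xy^2).
\]
For large $x$, the real part of the left side is at most $-2\kappa_0xy^2$ for every real $y$; in the range $|y|>x$ this follows from \eqref{ridge}. Take $Q=1$ and $\lambda^2=6\kappa_0x$ in \eqref{saddle}. The integral tends to $\sqrt{2\pi}$ uniformly in $j$. Hence there is $S$ such that $f_j(-G_j'(x))>0$ for all $x\ge S$ and all $j$. As $G_j'(x)\to\infty$ with $x$, and $G_j'(S)$ is bounded in $j$, hypothesis (ii) holds.

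Lemma \ref{positive} gives laws $\mu_j$ converging to $\mu^{(2\delta)}$ with all moments. Apart from a linear term, $H_j$ is holomorphic off the segment $[-ij,ij]$, including at infinity. So a translate of $\mu_j$ has a transform of the form \eqref{special}, with $a=2\delta$. By Step 1 each $\mu_j$ is attainable. Therefore $\mu^{(2\delta)}$ is attainable for every $\delta>0$, and so is $\mu$.
\end{proof}

\subsection{The limiting constant and other scales}

\begin{corollary}\label{constant}
The sequence $n^{4/3}v(\cS_n)$ converges to
\[
V=\min\{\Var Y:\ Y\in\cA,\ \kappa(Y)\ge1/6\}\in(0,\infty).
\]
\end{corollary}

\begin{proof}
Define $V$ first as an infimum. Theorem \ref{main}(b) gives $\limsup n^{4/3}v(\cS_n)\le V$, because the variables found there have means tending to one. Conversely, take $X_n\in\cS_n$ with mean one and variance at most $v(\cS_n)+n^{-2}$. By Theorem \ref{variance}, $n^{2/3}(X_n-1)$ is tight. By Fatou's lemma, some subsequential limit $Y$ has $\Var Y\le\liminf n^{4/3}v(\cS_n)$. Theorem \ref{main}(a) gives $\Var Y\ge V$. This proves the convergence and shows that $Y$ attains the infimum. Theorem \ref{variance} gives $0<V<\infty$.
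\end{proof}

\begin{corollary}\label{scales}
Let $\sigma_n>0$ tend to zero. The following statements hold both for $X_n\in\cQ_n$ and for $X_n\in\cS_n$.
\begin{enumerate}[(a)]
\item If $n^{2/3}\sigma_n\to0$, no sequence $(X_n-1)/\sigma_n$ is tight.
\item If $n^{2/3}\sigma_n\to\infty$, the possible limit laws of $(X_n-1)/\sigma_n$ are exactly the laws in $\cA$.
\item The standard normal law is a possible limit if and only if $n^{2/3}\sigma_n\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), tightness would give $n^{2/3}(X_n-1)\to0$ in probability, contrary to Theorem \ref{main}(a).

In (b), every limit is in $\cA$ by Lemma \ref{compact}. Let $Y\in\cA$ have $\kappa(Y)>0$. By Theorem \ref{main}(c) there are $\lambda>0$ and $X_k'\in\cQ_k$ with $k^{2/3}(X_k'-1)\to\lambda Y$ in law. Take $X_n=X_k'$ with $k=\lfloor(\lambda/\sigma_n)^{3/2}\rfloor$, which tends to infinity and is eventually at most $n$. If $\kappa(Y)=0$, apply this to $Y+\eta Z$, where $Z$ is an independent minimizer from Corollary \ref{constant}, and let $\eta\downarrow0$ by a diagonal argument.

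Centred normal laws, including the point mass at zero, are in $\cA$ with $\kappa=0$. So (c) follows from (b) and Theorem \ref{main}(a).
\end{proof}

\section{Examples}

\subsection{Laws in the closure}

The quotients with $a_j<b_j$ are infinitely divisible, and so are all their limits. Theorem \ref{closure} covers every infinitely divisible law on $[0,\infty)$, but also many others. It covers every non-increasing density $f$ on $(0,\infty)$, since $sM(s)=\int(1-e^{-st})\,(-df(t))$ has positive real part on $\HH$. A Bernoulli law with parameter $p\in(0,1)$ has transform $1-p+pe^{-s}$, so it is in the closure exactly when $p\le1/2$.

Every law in the closure with mean $m$ and variance $\sigma^2\in(0,\infty)$ satisfies
\[
\mathbb P(X\le m-r\sigma)\le2\exp(-r^{3/2}/30),\qquad r>0 .
\]
This follows from Lemma \ref{cubic} and Chernoff's bound with $\sigma x=\sqrt{r/384}$.

\subsection{An Airy law}

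Let $X$ have characteristic function \eqref{phi2} with $\eps=ak^{-1/3}$. Near the origin,
\[
\log\hat w(z)=-2kz+\tfrac43kz^3+O(k|z|^4+|z|).
\]
So the transform of $k^{-1/3}(X-2k)$ converges, for $\re s>-a$, to
\[
M(s)=\frac a{a+s}\exp\big\{\kappa\big((s+a)^3-a^3\big)\big\}
\]
with $\kappa=4/3$. By scaling, this is the transform of a law in $\cA$ for all $\kappa,a>0$. Its density is proportional to $e^{-at}\int_{-\infty}^t\mathrm{Ai}(-(3\kappa)^{-1/3}u)\,du$. It has the largest order allowed by Kamynin's theorem, which is known to be sharp (see \cite{Ka,Vi}).

The variance is $a^{-2}+6\kappa a$, with minimum $3(3\kappa)^{2/3}$. Taking $\kappa=1/6$ gives $V\le3\cdot2^{-2/3}<1.89$ in Corollary \ref{constant}. Taking $\kappa=8/3$ gives the constant $12$ of Theorem \ref{variance}.

\subsection{The tick time of a chain clock}

Let $J$ be a real symmetric tridiagonal $n\times n$ matrix with non-zero off-diagonal entries $J_{j,j+1}$, let $\Gamma>0$, and put
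\[
A=-iJ-\tfrac\Gamma2\,e_ne_n^{\mathsf T},\qquad \psi(t)=\sqrt\Gamma\,e_n^{\mathsf T}e^{tA}e_1,\quad t\ge0 .
\]
An eigenvector of $A$ cannot have last coordinate zero, so all the eigenvalues have negative real part. Since $\frac d{dt}\|e^{tA}e_1\|^2=-|\psi(t)|^2$, the function $|\psi|^2$ is the density of a random time $T$. This is the time between ticks of the ring clock of Meier \emph{et al.} \cite{Me} without backward ticks; we also allow arbitrary on-site energies. Other coupling profiles for the same chain are studied numerically by Nelmes \emph{et al.} \cite{Ne}.

The precision of the clock is $(\E T)^2/\Var T$. Let $\mathcal N_n$ be its supremum over all $J$ and $\Gamma$. By Cramer's rule, the Laplace transform $\hat\psi$ is a non-zero constant divided by $\det(s-A)$. Theorem \ref{variance} does not apply, because $\psi$ need not be positive. We use instead the relation between the modulus and the phase of a zero-free transform, as in Bode \cite{Bo}.

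\begin{theorem}\label{clock}
There are absolute constants $c,C>0$ such that $c\,n^{4/3}\le\mathcal N_n\le C\,n^{4/3}$ for all $n\ge1$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} All constants here are absolute. Rescale time so that $\Var T=1$, and let $m=\E T$. The function $G(y)=e^{imy}\hat\psi(iy)$ satisfies $\|G\|_2=\|G'\|_2$ by Plancherel's theorem. There is $y_0\in\R$ such that
\[
\int_\R\frac{|G(y_0+y)|^2+|G'(y_0+y)|^2}{1+y^2}\,dy\le2\pi|G(y_0)|^2,
\]
because both sides have the same integral in $y_0$. Define
\[
g(s)=\frac{(1+s)\hat\psi(iy_0)}{\hat\psi(s+iy_0)},\qquad
U(y)=\frac{e^{imy}}{g(iy)}=\frac{G(y_0+y)}{(1+iy)G(y_0)} .
\]
Then $g$ is a polynomial of degree $n+1$ with zeros in the open left half-plane. Also $U(0)=1$ and $\|U\|_2+\|U'\|_2\le C$. Hence there are absolute constants $\beta,b>0$ with $|U|\le\beta$ on $\R$ and $|U-1|\le1/2$ on $[-b,b]$.

Let $\Psi=\log(\beta g)$ on $\overline\HH$, with $\Psi(0)$ real, and let $w(u)=\re\Psi(iu)$. Then $w\ge0$ on $\R$. On $[-b,b]$ we have $w\le\log(2\beta)$ and $|\im\Psi(iy)-my|\le1$. The function $\re\Psi$ is the Poisson integral of $w$, as one sees factor by factor. Therefore
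\begin{equation}\label{bode}
\Psi'(s)=-\frac1\pi\int_\R\frac{w(u)\,du}{(s-iu)^2},\qquad s\in\HH .
\end{equation}
The boundary values of $\Psi_0(s)=\frac1\pi\int_{-b}^bw(u)(s-iu)^{-1}du$ have $L^2$ norm at most $C$, by the boundedness of the Hilbert transform. So $\theta(y)=\im(\Psi-\Psi_0)(iy)$ satisfies $\|\theta(y)-my\|_{L^2(-b,b)}\le C$. By \eqref{bode}, for $|y|<b$,
\[
\theta'(y)=\frac1\pi\int_{|u|>b}\frac{w(u)\,du}{(u-y)^2},\qquad
\theta'''(y)=\frac6\pi\int_{|u|>b}\frac{w(u)\,du}{(u-y)^4}.
\]
Fix a smooth probability density $\chi$ supported in $(-b/2,b/2)$. Integration by parts gives $|\int\theta'\chi-m|\le C$ and $\int\theta'''\chi\le C$. Since $w\ge0$, we deduce
\begin{equation}\label{two}
m\le C+C\int_{|u|>b}\frac{w(u)}{u^2}\,du,\qquad \int_{|u|>b}\frac{w(u)}{u^4}\,du\le C .
\end{equation}

Now we use the degree. For $x>0$, $|\Psi'(x)|=|g'(x)/g(x)|\le(n+1)/x$, so \eqref{bode} gives
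\[
\frac1\pi\int_\R\frac{u^2-x^2}{(u^2+x^2)^2}\,w(u)\,du\le\frac{n+1}x .
\]
The kernel is at least $-x^{-2}$, and it is also at least $u^{-2}-3x^2u^{-4}$. Use the first bound for $|u|\le b$ and the second for $|u|>b$. With \eqref{two} we obtain $m\le C(1+n/x+x^2+x^{-2})$. The choice $x=n^{1/3}$ gives $m^2\le Cn^{4/3}$.

\medskip
\emph{Lower bound.} We use the following theorem of Schwarz \cite{Sc}. Every real monic polynomial with zeros in the open left half-plane is the characteristic polynomial of a tridiagonal matrix with ones on the superdiagonal, negative entries on the subdiagonal, and zero diagonal except for a negative last entry. The characteristic polynomial of a tridiagonal matrix depends only on its diagonal and on the products of opposite off-diagonal entries. So every such polynomial equals $\det(s-A)$ for some $\Gamma>0$ and some admissible $J$ with zero diagonal.

For $n=2k$, we may therefore take $\hat\psi$ proportional to $1/g$, where
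\[
g(s)=p(s+\eps)^k,\qquad p(z)=1+z+z^2/2,\qquad \eps=k^{-1/3}.
\]
By Plancherel's theorem, $\E(T-k)^2$ is the average of $|g'(iy)/g(iy)-k|^2$ with weight $|g(iy)|^{-2}dy$. For $z=\eps+iy$,
\[
\frac{g'(iy)}{g(iy)}-k=-\frac{kz^2}{2p(z)},\qquad
|p(z)|^2=p(\eps)^2+\Big(\eps+\frac{\eps^2}2\Big)y^2+\frac{y^4}4 .
\]
Put $y=\eps v$. Then $|g(0)/g(iy)|^2\to e^{-v^2}$, and for $k\ge3$ it is at most $(1+cv^2/k)^{-k}\le(1+cv^2/3)^{-3}$. By dominated convergence,
\[
k^{-2/3}\,\E(T-k)^2\longrightarrow\frac1{4\sqrt\pi}\int_\R(1+v^2)^2e^{-v^2}dv=\frac{11}{16}.
\]
For $n=2k+1$ multiply $g$ by $1+s$. This changes $g'/g$ by at most one on the imaginary axis and multiplies the weight by $(1+y^2)^{-1}$, so the limit is the same. In both cases $\E T\sim k$ and $\Var T=O(k^{2/3})$. This proves the lower bound for large $n$, and the remaining values are covered by decreasing $c$.
\end{proof}

\end{document}
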